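\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\Den}{\mathrm{Den}}
\newcommand{\Ot}{\widetilde O}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Joint Majorization-Minimization for Sparse Nonnegative Tensors under General Losses: Reconstruction-Free Updates}
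\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonnegative decompositions of a sparse tensor $\X$ under $\beta$-divergences and more general losses. The denominators of the multiplicative updates involve all $|\X|$ entries of the reconstruction, so that, outside a few special losses, sparse data cost as much as dense data. We remove this obstacle for CP, Tucker, and every nonnegative einsum model that can be contracted efficiently. Our main tool is an unbiased random mask with $O(\log|\X|)$ expected nonzeros, drawn in polynomial time without knowledge of the loss. For every nondecreasing function of at most quadratic growth, its second moment is within a factor $6$ of that of exact importance sampling. Its size is optimal up to a constant on every instance. From these masks we build a joint majorization-minimization method that, with high probability, decreases the exact objective at each step and has an iteration cost linear in the number of nonzeros. For every $\beta>0$, it reaches relative stationarity $\delta$ in time polynomial in the input size and $1/\delta$. Conversely, for noninteger $\beta$, exact denominators require $|\X|$ root extractions, and accurate ones are \#P-hard.
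\end{abstract}

\section{Introduction}

Multiplicative updates are the usual way to fit nonnegative low-rank models under the $\beta$-divergence \cite{fi}. Each parameter is multiplied by a power of a ratio of two contractions, and the majorization-minimization (MM) principle ensures that the objective decreases.

Leplat \cite{leplat} recently gave unfolding-free versions of these updates for CP and Tucker models. His joint scheme, J-CoMM, forms the reconstruction once per sweep instead of once per block. He observes that sparsity of the data helps with the numerators but not with the denominators, which contract a dense power of the reconstruction. His real-data benchmark has $99.4\%$ zeros and is processed as a dense tensor. The same obstacle arises throughout generalized CP decomposition \cite{hkd,kh}. It is exponential in the order: a tensor with ten modes of size $100$ has $10^{20}$ entries, however few of them are nonzero.

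We show that monotone MM does not need the reconstruction at all. We also show that, for noninteger $\beta$, the exact updates cannot avoid its cost.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{One sparse mask for all losses.}
For any model built from sums and outer products, we sample $O(\log|\X|)$ weighted entries in polynomial time. Up to a constant factor, they are as good as an ideal importance sample for every nondecreasing function of a given polynomial growth. No unbiased mask with this property is smaller by more than a constant factor (Theorem~\ref{thm:mask}).

\item \textbf{Monotone descent at sparse cost.}
We turn the masks into a joint majorizer of the exact objective. The resulting method covers all $\beta$-divergences with $\beta>0$, the Bernoulli, negative binomial and Huber losses, and models with shared factors. For CP with $0<\beta\le2$, an iteration costs $\Ot(NR\nnz(\X))$ plus a term linear in the sum of the dimensions, rather than in their product. The number of iterations is $O(N(N+\log|\X|)/\delta^2)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:cp}).

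\item \textbf{Lower bounds.}
For noninteger $\beta$, the $|\X|$ fractional powers that J-CoMM computes for its reference tensor are unavoidable in any exact formula with radicals. Under standard complexity assumptions, a polynomial dependence on the inverse accuracy is unavoidable as well (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} defines the losses and models. Section~\ref{sec:mask} constructs the masks. Section~\ref{sec:mm} derives and analyzes the sampled MM method. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} lists open questions. Detailed proofs are in Appendices~\ref{app:mask}--\ref{app:lower}.

\section{Background and Related Work}\label{sec:related}

\paragraph{Block and joint majorizers.}
The block majorizer for $\beta$-divergences is derived in \cite{fi} and extended to einsum models and other losses in \cite{hs}. Joint MM was introduced for matrices in \cite{marmin} and carried over to tensors in \cite{leplat}. All these methods use exact denominators. To handle shared factors, we also separate monomials by convexity, as in the MM algorithms for signomial programs of \cite{lz}.

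\paragraph{Sparse data.}
For $\beta=1$ and $\beta=2$ the dense term has a closed form, and sparse algorithms are standard \cite{ck,kh}. For other losses, Kolda and Hong \cite{kh} obtain unbiased gradients by sampling the zeros uniformly. This works well in their experiments, but it does not ensure descent, and its relative variance can be exponentially large. For the rank-one tensor $y=(1,2)^{\otimes N}$, a uniform sample estimates $\sum_i y_i^\beta$ with relative second moment $\bigl(2(1+4^\beta)/(1+2^\beta)^2\bigr)^N$.

\paragraph{Approximate counting and universal samples.}
Counting the nonzero entries of a nonnegative CP tensor is the DNF counting problem \cite{klm}. Approximation schemes were obtained for automata in \cite{acjr}, and for decomposable circuits by Meel and de Colnet \cite{mdc}. The latter is the closest ancestor of our sampler. We take from it the bottom-up reuse of thinned samples and the idea of summing the variance over sets of gates with disjoint variables. Their theorem concerns the single function $\mathbf 1_{t>0}$ of the entries. More recently, \cite{bcfm} approximated the total variation distance between two weighted tree automata on a common tree.

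For explicitly stored data, Cohen \cite{cohen} showed that one sample with logarithmic overhead serves all monotone functions; see also the sensitivity framework of \cite{ls}. Her sampling rates depend on the rank of each entry in sorted order, and such ranks are NP-hard to approximate for a factorized tensor. We replace them by soft counts, which our sampler can estimate recursively and which behave well under outer products. The thinning rule itself is familiar from particle filters \cite{fc}.

\paragraph{Lower bounds for nonlinear sums.}
Counting radicals by algebraic means goes back to \cite{sy,pip}. Our conditional bounds use the reduction of \cite{williams}, in the spirit of the hardness results for accurate kernel computations in \cite{bis}. Exact real powers of probabilistic circuits were shown to be intractable in \cite{vergari}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
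Let $\X\in\R_+^{I_1\times\cdots\times I_N}$ be given by its $\nnz(\X)$ nonzero entries. Put $|\X|=\prod_nI_n$ and $H=1+\log|\X|$. We write $y=\widehat\X(\Theta)$ for the reconstruction from parameters $\Theta=(\theta_a)$. Products and functions of tensors are entrywise, $\otimes$ is the outer product, and $\langle\cdot,\cdot\rangle$ is the usual inner product. Quotients by a zero entry of a model tensor are read as $0$. Throughout,
\[
k\ge2\ \text{ is fixed},\qquad r=\frac{k}{k-1}\in(1,2],\qquad (k-1)(r-1)=1 .
\]
The main case is $k=r=2$.

In the upper bounds, arithmetic operations, comparisons, elementary functions, evaluations of the loss, and uniform random numbers have unit cost. The cost of a randomized procedure is an expectation, counted up to the first failure of one of its accuracy guarantees. The notation $\Ot$ hides constants depending on $k$ and polylogarithmic factors in $S$, $P$, $d$ (defined below), $H$, $\nnz(\X)$, the iteration counter, and the inverse accuracy and failure probability.

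\subsection{Losses}
Let $\F_k$ be the set of nondecreasing functions $f:\R_+\to\R_+$ with $f(0)=0$ and $f(t)/t^k$ nonincreasing. Such functions satisfy
\begin{equation}\label{eq:growth}
f(ct)\ge\min\{1,c^k\}\,f(t)\qquad(c,t\ge0).
\end{equation}

\begin{definition}[Split loss]
A loss $\ell(x,t)\ge0$, differentiable in $t>0$, is split with exponents $p\ge1$ and $q\le0$ if
\[
t\,\partial_t\ell(x,t)=u(x,t)-v(x,t),
\]
where $u,v\ge0$ are continuous in $t$, $u(x,t)/t^p$ is nonincreasing in $t$, $v(x,t)/t^q$ is nondecreasing in $t$, and $v(0,\cdot)=0$. We also require that $f(t):=\ell(0,t)$ be positive and tend to $0$ as $t\downarrow0$. We set $\ell(0,0)=0$ and $k=\max\{2,p,-q\}$.
\end{definition}

For a split loss, $f(t)=\int_0^tu(0,s)\,ds/s\ge u(0,t)/p$. Hence
\begin{equation}\label{eq:elastic}
0\le tf'(t)=u(0,t)\le kf(t),\qquad f\in\F_k .
\end{equation}
The main examples are the following.
\begin{center}
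\begin{tabular}{lllcc}
\hline
Loss & $u$ & $v$ & $p$ & $q$\\ \hline
$\beta$-divergence, $\beta>0$ & $t^\beta$ & $xt^{\beta-1}$ & $\max\{1,\beta\}$ & $\min\{0,\beta-1\}$\\
Bernoulli (odds), $x\in\{0,1\}$ & $t/(1+t)$ & $x$ & $1$ & $0$\\
Negative binomial, shape $b$ & $(b+x)t/(1+t)$ & $x$ & $1$ & $0$\\
Huber, threshold $b$ & $t\min\{t,x+b\}$ & $t\min\{x,t+b\}$ & $2$ & $0$\\ \hline
\end{tabular}
\end{center}
Here the $\beta$-divergence is $d_\beta(x\mid t)=\frac{x^\beta}{\beta(\beta-1)}+\frac{t^\beta}{\beta}-\frac{xt^{\beta-1}}{\beta-1}$, extended by continuity to $\beta=0,1$.

\subsection{Models}
\begin{definition}[Contraction circuit]
A contraction circuit is a directed acyclic graph of gates. Each gate $g$ has a set of modes and computes a nonnegative tensor $y_g$ indexed by these modes.
\begin{itemize}
\item An input gate is a scalar, or a vector along one mode. It stores at least one entry. Each stored entry is a parameter or a positive constant, and the other entries are zero.
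\item A sum gate adds two children that have the same modes.
\item A product gate takes the outer product of two children with disjoint modes.
\end{itemize}
The output gate has all $N$ modes, lies above all other gates, and computes $y$. We denote by $S$ the number of gates, by $P$ the number of stored entries, and by $d\ge1$ a bound on the degree of the $y_i$ in $\Theta$. A parameter may be stored several times.
\end{definition}

Rank-$R$ CP has $S\le2NR$, $P=R\sum_nI_n$ and $d=N$. Tucker with a $J_1\times\cdots\times J_N$ core has $S=O(N\prod_nJ_n)$, and a rank-$R$ tensor train has $S=O(NR^2)$. More generally, suppose a contraction order evaluates $\langle y,z_1\otimes\cdots\otimes z_N\rangle$ for an einsum model in $s$ scalar operations. Replacing each scalar $z_n(j)$ by the $j$th unit vector of mode $n$ gives a circuit with $O(s)$ gates.

\begin{assumption}[Positivity]\label{ass:eps}
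The parameters are constrained by $\Theta\ge\eps$ for some $\eps>0$, and $y_i>0$ whenever $\X_i>0$. Our bounds do not depend on $\eps$.
\end{assumption}

\subsection{Numerators and denominators}
For a split loss, the objective is $F(\Theta)=\sum_i\ell(\X_i,y_i)$. With $\lambda_{ia}=\theta_a\partial_ay_i/y_i\in[0,d]$, set
\[
\Num_a=\sum_iv(\X_i,y_i)\lambda_{ia},\qquad
\Den_a=\sum_iu(\X_i,y_i)\lambda_{ia},\qquad
Z=\sum_if(y_i).
\]
Then $\theta_a\partial_aF=\Den_a-\Num_a$. For $\beta$-divergences, these are the numerators and denominators of \cite{leplat}, multiplied by $\theta_a$. For a given $i$, reverse differentiation yields $y_i$ and the at most $S$ nonzero numbers $\lambda_{ia}$ in $\Ot(S)$ operations. Hence all numerators cost $\Ot(S\nnz(\X))$. The difficulty is the contribution of the zeros of $\X$ to the denominators.

\section{Universal Masks for Multilinear Models}\label{sec:mask}

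\subsection{Soft counts and the main estimate}
For a gate $g$ and $t>0$, define the soft count
\[
c_g(t)=\sum_\xi\min\{1,(y_g(\xi)/t)^k\},
\]
where $\xi$ ranges over the indices of $y_g$. At the $j$th largest positive entry of $y_g$ we have $c_g\ge j$. Therefore
\begin{equation}\label{eq:harm}
\mathfrak s(y_g):=\sum_{\xi:\,y_g(\xi)>0}\frac1{c_g(y_g(\xi))}\le H .
\end{equation}

\begin{theorem}[Universal mask]\label{thm:mask}
Let $y$ be computed by a contraction circuit and let $\tau\in(0,1)$. There is a preprocessing step of cost $\Ot(P+S^{2k}H^2)$ that succeeds with probability at least $1-\tau$. After it, one can draw independent random tensors $\Omega\ge0$, at cost $\Ot(S^{2k-1}H^2)$ each, such that:
\begin{enumerate}
\item[(i)] $\E\,\Omega_i=1$ if $y_i>0$, and $\Omega_i=0$ otherwise;
\item[(ii)] $\E\nnz(\Omega)\le16\,\mathfrak s(y)\le16H$;
\item[(iii)] for every $f\in\F_k$ and every tensor $\mu\ge0$, with $Z_f=\sum_if(y_i)$,
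\begin{equation}\label{eq:moment}
\E\,\langle\Omega,\mu f(y)\rangle^r\le6\,Z_f^{\,r-1}\langle\mu^r,f(y)\rangle .
\end{equation}
\end{enumerate}
Conversely, any random $\Omega\ge0$ that satisfies (i), and (iii) with a constant $C_0$ in place of $6$, has $\E\nnz(\Omega)\ge C_0^{1-k}\,\mathfrak s(y)$.
\end{theorem}

To interpret \eqref{eq:moment}, suppose that we knew $f$ and $Z_f$, and could draw $i$ with probability $f(y_i)/Z_f$. The estimator $Z_f\mu_i$ would have $r$th moment exactly $Z_f^{r-1}\langle\mu^r,f(y)\rangle$. The mask loses a factor $6$ against this ideal, for all $f$ at once. The logarithm in (ii) is needed already at rank one: if the entries of $y$ are $1,\frac12,\frac14,\dots$, then $\mathfrak s(y)$ is of order $\log|\X|$.

\subsection{How the mask is constructed}
A function $\hat c_g$ is a \emph{calibration} of $g$ if $c_g/16\le\hat c_g\le c_g$ at all positive entries of $y_g$. Given calibrations and numbers $m_g\in(0,\infty]$, define the thresholds
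\[
\omega_g(\xi)=y_g(\xi)\,\hat c_g(y_g(\xi))/m_g ,
\]
with $\omega_g=0$ where $y_g=0$. Algorithm~\ref{alg:mask} evaluates the circuit and randomly removes the entries that fall below these thresholds. We use $m_g=1$ at the output and $m_g=S^{k-1}$ elsewhere.

\begin{algorithm}[ht]
\caption{Drawing a mask}\label{alg:mask}
\begin{algorithmic}[1]
\State For each gate without modes, set $\check y_g\gets y_g$
\For{each other gate $g$, children $g',g''$ before parents}
\State $\bar y_g\gets y_g$ (input),\quad $\check y_{g'}+\check y_{g''}$ (sum),\quad or\quad $\check y_{g'}\otimes\check y_{g''}$ (product)
\For{each $\xi$ with $\bar y_g(\xi)>0$, independently}
\If{$\bar y_g(\xi)\ge\omega_g(\xi)$} $\check y_g(\xi)\gets\bar y_g(\xi)$
\Else\ $\check y_g(\xi)\gets\omega_g(\xi)$ with probability $\bar y_g(\xi)/\omega_g(\xi)$, and $0$ otherwise
\EndIf
\EndFor
\EndFor
\State \Return $\Omega=\check y_{\rm out}/y$
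\end{algorithmic}
\end{algorithm}

\begin{proposition}[Moment bound]\label{prop:moment}
For any calibrations and any $m_g\in(0,\infty]$, Algorithm~\ref{alg:mask} satisfies (i), and it satisfies \eqref{eq:moment} with $\prod_g(1+m_g^{1-r})$ in place of $6$.
\end{proposition}

\begin{proof}
A supermartingale reduces the moment to a sum over sets of gates with disjoint modes. Each set is controlled by H\"older's inequality and \eqref{eq:growth}. See Appendix~\ref{app:moment}.
\end{proof}

\begin{lemma}[Estimation from masks]\label{lem:est}
Let $\Omega\ge0$ satisfy (i) and (iii). Let $f\in\F_k$, $0\le\mu\le1$, $D=\langle\mu,f(y)\rangle$ and $\eta,\tau\in(0,1)$. Let $\widehat D$ be the median of $O(\log(2/\tau))$ averages, each taken over $T=\lceil(24k/\eta^2)^{k-1}\rceil$ independent copies of $\langle\Omega,\mu f(y)\rangle$. Then, with probability at least $1-\tau$,
\[
\bigl|\sqrt{\widehat D}-\sqrt D\bigr|\le\eta\sqrt{Z_f}.
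\]
\end{lemma}

The proof is in Appendix~\ref{app:est}. With $\mu=1$, the lemma estimates $Z_f$ to any relative accuracy in polynomial time. The soft count $c_g(t)$ is itself such a sum, for the function $f_t(s)=\min\{1,(s/t)^k\}\in\F_k$. This is how the calibrations are computed, from the inputs upward. Appendix~\ref{app:calib} gives the details and completes the proof of Theorem~\ref{thm:mask}.

\section{Joint Majorizers with Sampled Denominators}\label{sec:mm}

\subsection{A separable joint surrogate}
Let $\varphi_c(s)=(e^{cs}-1)/c$ and $\varphi_0(s)=s$.

\begin{lemma}[Joint majorizer]\label{lem:major}
Let $\Theta'$ be positive and put $s_a=d\log(\theta_a'/\theta_a)$. With coefficients evaluated at $\Theta$,
\[
F(\Theta')\le F(\Theta)+\frac1d\sum_a\bigl[\Den_a\,\varphi_p(s_a)-\Num_a\,\varphi_q(s_a)\bigr].
\]
\end{lemma}

The proof applies Jensen's inequality twice; see Appendix~\ref{app:major}. We measure stationarity by the decrease that this surrogate guarantees. Put
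\[
\psi_a(D)=\sup_{w\ge w_a}(w-1)\Bigl(\frac{\Num_a}{w}-D\Bigr),\qquad
w_a=(\eps/\theta_a)^{kd},\qquad
\Delta(\Theta)=\sum_a\psi_a(\Den_a).
\]
When the bound on $w$ is inactive, $\psi_a(\Den_a)=(\sqrt{\Num_a}-\sqrt{\Den_a})^2$. The function being maximized is concave and vanishes at $w=1$. Thus $\Delta(\Theta)=0$ if and only if, for each $a$, either $\partial_aF=0$, or $\theta_a=\eps$ and $\partial_aF\ge0$. These are the KKT conditions.

\subsection{Closed-form updates from intervals}
Suppose that each denominator is only known to lie in an interval. Taking the worst case over these intervals in Lemma~\ref{lem:major} gives another tight majorizer, whose minimizer is still a multiplicative update.

\begin{proposition}[Sampled step]\label{prop:step}
Let $J_a\subset\R_+$ be a closed interval of positive length containing $\Den_a$, and let $D_a^*$ be its point nearest to $\Num_a$. With the convention $0/0=1$, set
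\begin{equation}\label{eq:update}
\theta_a^+=\max\Bigl\{\eps,\ \theta_a\bigl(\Num_a/D_a^*\bigr)^{1/((p-q)d)}\Bigr\}.
\end{equation}
Then
\[
F(\Theta)-F(\Theta^+)\ge\frac1{kd}\sum_a\psi_a(D_a^*).
\]
Moreover, $|\sqrt{\psi_a(D)}-\sqrt{\psi_a(D')}|\le|\sqrt D-\sqrt{D'}|$ for all $D,D'\ge0$.
\end{proposition}

The proof is in Appendix~\ref{app:step}. A parameter moves only when its interval determines the sign of its partial derivative.

\subsection{The algorithm and its complexity}
Algorithm~\ref{alg:sparse} combines \eqref{eq:update} with the masks. Its stopping test uses a scale $M(\Theta)\ge0$ chosen by the user.

\begin{algorithm}[ht]
\caption{Reconstruction-free joint MM}\label{alg:sparse}
\begin{algorithmic}[1]
\Require $\X$, $\Theta\ge\eps$, tolerance $\delta\in(0,1]$, scale $M$
\Loop
\State Compute each $\Num_a$, and the contribution of the nonzeros of $\X$ to each $\Den_a$
\State Calibrate the circuit at $\Theta$ and set $\eta\gets\delta/(8\sqrt{kdP})$
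\State From one batch of masks, estimate $Z$ and the rest of each $\Den_a$ by Lemma~\ref{lem:est}
\State $\sigma\gets\delta\sqrt{\widehat Z/(32P)}$,\qquad $J_a\gets\{D\ge0:|\sqrt D-\sqrt{\widehat{\Den}_a}|\le\sigma\}$
\State $D_a^*\gets$ the point of $J_a$ nearest to $\Num_a$
\If{$\sum_a\psi_a(D_a^*)\le\delta^2(\widehat Z+M(\Theta))/8$} \Return $\Theta$
\EndIf
\State Update all parameters by \eqref{eq:update}
\EndLoop
\end{algorithmic}
\end{algorithm}

For a $\beta$-divergence and $\X\ne0$, we write
\[
U(\Theta)=\sum_i\X_iy_i^{\beta-1},\qquad V=\sum_i\X_i^\beta,\qquad
W(\Theta)=V+\beta(1-\beta)F(\Theta).
\]
If $W(\Theta)>0$, we put $\Lambda(\Theta)=\log(W(\Theta)/V)/(\beta(1-\beta))\ge0$, read as $F(\Theta)/V$ when $\beta=1$. The condition $W>0$ is automatic for $\beta\le1$. For $\beta>1$, it says that the model fits better than the zero tensor.

\begin{theorem}[Monotone MM at sparse cost]\label{thm:main}
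Consider a contraction circuit and a split loss under Assumption~\ref{ass:eps}. Run Algorithm~\ref{alg:sparse} from $\Theta^0$ in one of the following two settings:
\begin{enumerate}
\item[(i)] $M>0$ is a constant; put $K=16kd\,F(\Theta^0)/(M\delta^2)$;
\item[(ii)] the loss is a $\beta$-divergence with $\beta>0$, $\X\neq0$, $W(\Theta^0)>0$ and $M=U$; put $K=32k^2d\,\Lambda(\Theta^0)/\delta^2$.
\end{enumerate}
With probability at least $1-\tau$, every update decreases the exact objective $F$, and the algorithm stops after at most $K$ updates at a point with
\begin{equation}\label{eq:stat}
\Delta(\Theta)\le\delta^2\bigl(Z(\Theta)+M(\Theta)\bigr).
\end{equation}
Each iteration costs
\[
\Ot\Bigl(S\nnz(\X)+S^{2k-1}H^2\bigl(S+(dP/\delta^2)^{k-1}\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
The intervals contain the true denominators with high probability, so Proposition~\ref{prop:step} gives descent. Its Lipschitz estimate shows that the stopping test is reliable, and that every other iteration makes definite progress. See Appendix~\ref{app:main}.
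\end{proof}

For CP under a $\beta$-divergence, $\sum_a\Num_a=NU$ and $\sum_a\Den_a=N\beta Z$. So \eqref{eq:stat} with $M=U$ is a relative criterion: apart from parameters held by the lower bound, numerators and denominators agree to within $O(\delta)$ on a weighted average.

\begin{corollary}[Polynomial total cost]\label{cor:cp}
In setting (ii), let $\bar x$ be the mean entry of $\X$. If all entries of the initial reconstruction lie in $[\bar x\kappa^{-k},\bar x\kappa^{1-k}]$ for some $\kappa\ge1$, then $W(\Theta^0)>0$ automatically, and $\Lambda(\Theta^0)\le\beta^{-1}\log(|\X|\kappa^k)$.

In particular, fix $0<\beta\le2$ and start rank-$R$ CP from factors with entries in $[1,2]$, one of them rescaled to meet this condition with $\kappa=2^N$. Take $\eps$ below the resulting entries. Then \eqref{eq:stat} is reached in $O(N(N+H)/\delta^2)$ iterations, each of cost
\[
\Ot\Bigl(NR\nnz(\X)+N^4R^4H^2\delta^{-2}\sum_nI_n\Bigr).
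\]
\end{corollary}

\begin{remark}[Sampled J-CoMM sweeps]
Update \eqref{eq:update} moves all blocks at once with a reduced exponent. The sequential J-CoMM sweep of \cite{leplat} for $0<\beta<2$ can also be sampled, keeping its exponent $\gamma(\beta)$. Let $B$ be the number of blocks, and cap each ratio to the reference value at $e^{1/B}$. Every inner denominator, multiplied by its reference parameter, then has the form $\langle\mu,f(y)\rangle$, where $y$ is the reference reconstruction and $0\le\mu\le2e^2$. Lemma~\ref{lem:est}, with fresh masks for each block, gives an interval containing it.

Use the point of this interval nearest to the numerator. After the cap and the lower bound, the new ratio lies between $1$ and the exact unconstrained minimizer of the scalar surrogate. That surrogate is convex, so it does not increase. The sweep is therefore monotone, and such sweeps can be inserted between the iterations of Algorithm~\ref{alg:sparse} without increasing $K$.
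\end{remark}

\section{Lower Bounds for Exact Updates}\label{sec:lower}

For a CP tensor, let $Z_\beta=\sum_iy_i^\beta$. This is the sum of the denominators $\Den_a$ over any one factor, so lower bounds for $Z_\beta$ apply to the denominators of both block and joint MM. The randomized strong exponential time hypothesis (SETH) \cite{ip} states that for each $c>0$ there is a clause width for which satisfiability on $n$ variables has no randomized $O(2^{(1-c)n})$-time algorithm.

\begin{theorem}[Exact updates are dense]\label{thm:lower}
Fix a rational noninteger $\beta>0$.
\begin{enumerate}
\item[(i)] If $N,R\ge2$, every straight-line program that computes $Z_\beta$ from the CP factors by arithmetic operations and root extractions contains at least $|\X|$ root extractions.
\item[(ii)] Computing $Z_\beta$ with relative error $\eta$, given in binary, is \#P-hard for positive rational factors with all $I_n=2$.
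\item[(iii)] Assume SETH and let $c>0$. For no fixed $N\ge2$ can this be done in time $|\X|^{1-c}\poly(R,b,\log(1/\eta))$, where $b$ bounds the bit length of a factor entry. For variable $N$, it cannot be done in time $\eta^{c-1}\poly(\text{input size})$.
\item[(iv)] Statements (ii) and (iii), with $\delta$ in place of $\eta$, also hold for finding a point that satisfies \eqref{eq:stat} with $M=U$, even if the only parameter is a scalar multiplying a fixed CP tensor.
\end{enumerate}
\end{theorem}

J-CoMM forms its reference tensor $y^{\beta-1}$ with $|\X|$ root extractions, so (i) is attained. By (iv), the dependence on $1/\delta$ in Theorem~\ref{thm:main} cannot be made polylogarithmic. The next result shows that three other restrictions are also needed.

\begin{proposition}[Limits of approximation]\label{prop:limits}
For CP tensors of variable order, it is NP-hard to approximate each of the following within a factor $2$:
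\begin{enumerate}
\item[(a)] the objective for fixed rational $\beta\le0$, when zeros are replaced by a positive floor, even if $\X$ is then constant;
\item[(b)] the individual denominators, for fixed rational $0<\beta<1$;
\item[(c)] $Z_f$ for $f(t)=e^t-1$.
\end{enumerate}
\end{proposition}

Part (a) explains the condition $\beta>0$, and part (c) the growth condition. Part (b) explains why we modify the update instead of approximating it entry by entry. Both results are proved in Appendix~\ref{app:lower}.

\section{Conclusions and Future Work}\label{sec:conclusion}

Sparse nonnegative tensors can be fitted by monotone MM without ever forming the reconstruction, for all positive $\beta$ and many other losses. The price is a polynomial dependence on the accuracy, which our lower bounds show to be necessary. The guarantees concern stationarity rather than global optimality, and they count arithmetic operations rather than bits. We have not implemented the method. Three questions remain:
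\begin{itemize}
\item \textbf{Faster sampling.} The masks have optimal size, but the $S^3$ cost of drawing one for $k=2$ is probably far from optimal, especially for CP.
\item \textbf{The exponent of the accuracy.} For noninteger $0<\beta<2$, the optimal exponent of $1/\eta$ for estimating $Z_\beta$ lies between $1$ and $2$ under SETH.
\item \textbf{Deterministic methods.} We do not know whether randomness can be removed from Theorem~\ref{thm:main}.
\end{itemize}

\appendix

\section{Proofs for the universal mask}\label{app:mask}

\subsection{An elementary inequality}
The following inequality is classical \cite{neveu}. For a constant $a\ge0$ and independent $Y_j\ge0$,
\begin{equation}\label{eq:neveu}
\E\Bigl(a+\sum_jY_j\Bigr)^r\le\Bigl(a+\sum_j\E Y_j\Bigr)^r+\sum_j\E Y_j^r .
\end{equation}
Indeed, let $Y=a+\sum_jY_j$. Since $t^{r-1}$ is subadditive,
\[
Y^r\le aY^{r-1}+\sum_jY_j(Y-Y_j)^{r-1}+\sum_jY_j^r .
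\]
Take expectations, and use independence together with $\E(Y-Y_j)^{r-1}\le\E Y^{r-1}\le(\E Y)^{r-1}$.

\subsection{Proof of Proposition~\ref{prop:moment}}\label{app:moment}
By induction, $\bar y_g$ and $\check y_g$ vanish wherever $y_g$ does. Given the past, $\check y_g$ has mean $\bar y_g$. The two children of a product gate have no common descendant with a mode, so their values are independent. Hence $\E\bar y_g=\E\check y_g=y_g$, which proves (i).

Let $a\ge0$ and a tensor $h\ge0$ be determined by the past. Apply \eqref{eq:neveu} to the entries thinned at $g$, absorbing the other entries into the constant. This gives
\begin{equation}\label{eq:onestep}
\E\bigl[(a+\langle\check y_g,h\rangle)^r\mid\text{past}\bigr]
\le(a+\langle\bar y_g,h\rangle)^r+\langle\bar y_g\,\omega_g^{r-1},h^r\rangle .
\end{equation}

\paragraph{Step 1: terms and stages.}
Treat gates without modes as inputs with their exact values. Number the other gates $g_1,\dots,g_n$ in the order in which they are processed.

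A \emph{term} is obtained by descending from the output, following one child of each sum gate and both children of each product gate. Its value is the outer product of the inputs reached. The output is the sum of the values of all terms. Sets of modes are preserved at sum gates and split at product gates. So a numbered gate occurs at most once in a term, and two gates of a term that share a mode lie one above the other.

At \emph{stage} $j$, turn $g_1,\dots,g_j$ into inputs with values $\check y_{g_1},\dots,\check y_{g_j}$. Let $y_g^j$ be the resulting value of gate $g$. A \emph{family} at stage $j$ is a possibly empty set $A\subset\{g_{j+1},\dots,g_n\}$ of gates with pairwise disjoint modes. Split $i=(\xi,\xi')$ into the modes of $A$ and the remaining modes, and put
\[
y_A^j=\bigotimes_{g\in A}y_g^j,\qquad\omega_A=\bigotimes_{g\in A}\omega_g .
\]
Now turn the gates of $A$ into inputs as well. Let $b_A^j(\xi')$ be the sum, over the terms that reach all gates of $A$, of the outer product of the other inputs reached. With $\phi=\mu f(y)/y$, define
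\[
h_A^j(\xi)=\sum_{\xi'}b_A^j(\xi')\phi(\xi,\xi'),\qquad
T_A^j=\bigl\langle y_A^j\,\omega_A^{r-1},(h_A^j)^r\bigr\rangle,\qquad
\Phi_j=\sum_AT_A^j .
\]
At stage $n$ the only family is empty, and $\Phi_n=\langle\Omega,\mu f(y)\rangle^r$.

\paragraph{Step 2: $\Phi_j$ is a supermartingale.}
Let $g=g_{j+1}$, so that $y_g^j=\bar y_g$. Condition on stage $j$, and fix a family $A$ at stage $j+1$.

Suppose first that $g$ shares a mode with a gate of $A$. Since $g$ precedes that gate, it cannot lie above it. So $g$ occurs in no term counted by $b_A$, and $h_A^{j+1}=h_A^j$. The gates of $A$ have disjoint modes, so $y_A^{j+1}$ is an affine function of $\check y_g$ and has mean $y_A^j$. Thus $\E T_A^{j+1}=T_A^j$.

Suppose next that the modes of $g$ are disjoint from those of $A$. Then $y_A^{j+1}=y_A^j$. Separating the terms that reach $g$ from the others gives
\[
h_A^{j+1}(\xi)=a(\xi)+\bigl\langle\check y_g,h^j_{A\cup\{g\}}(\xi,\cdot)\bigr\rangle ,
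\]
where $a(\xi)\ge0$ is determined by stage $j$. The same formula with $\bar y_g$ in place of $\check y_g$ gives $h_A^j(\xi)$. By \eqref{eq:onestep},
\[
\E T_A^{j+1}\le T_A^j+T^j_{A\cup\{g\}} .
\]
Summing over $A$ uses each family of stage $j$ at most once. Hence $\E\Phi_n\le\Phi_0$.

\paragraph{Step 3: the initial value.}
Fix a family $A$ at stage $0$ and drop the superscript. The terms that reach all gates of $A$ contribute $y_A\otimes b_A$ to $y$, so
\begin{equation}\label{eq:dom}
y_A(\xi)\,b_A(\xi')\le y(\xi,\xi').
\end{equation}
Fix $\xi$ with $y_A(\xi)>0$. Put $\alpha(\xi')=y_A(\xi)b_A(\xi')/y(\xi,\xi')\in[0,1]$ and $c_A(\xi)=\prod_{g\in A}c_g(y_g(\xi_g))$. H\"older's inequality with exponents $k$ and $r$ gives
\begin{equation}\label{eq:holder}
\bigl(y_A(\xi)h_A(\xi)\bigr)^r=\Bigl(\sum_{\xi'}\alpha\mu f(y)\Bigr)^r
\le\Bigl(\sum_{\xi'}\alpha^kf(y)\Bigr)^{r-1}\sum_{\xi'}\mu^rf(y),
\end{equation}
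where $y$ and $\mu$ are evaluated at $(\xi,\xi')$. By \eqref{eq:growth}, $\alpha^kf(y)\le f(y_A(\xi)b_A(\xi'))$. Since $\prod_g\min\{1,t_g\}\le\min\{1,\prod_gt_g\}$, we also have
\[
c_A(\xi)\le\sum_{\zeta}\min\bigl\{1,(y_A(\zeta)/y_A(\xi))^k\bigr\},
\]
where $\zeta$ ranges over the same indices as $\xi$. Using \eqref{eq:growth} again, and then \eqref{eq:dom} and the monotonicity of $f$,
\begin{equation}\label{eq:key}
c_A(\xi)\sum_{\xi'}\alpha^kf(y)\le\sum_{\zeta,\xi'}f\bigl(y_A(\zeta)b_A(\xi')\bigr)\le Z_f .
\end{equation}
Finally, $\hat c_g\le c_g$ implies $\omega_A\le y_Ac_A/\prod_{g\in A}m_g$. Combining this with \eqref{eq:holder} and \eqref{eq:key},
\[
T_A^0\le\prod_{g\in A}m_g^{1-r}\sum_\xi c_A(\xi)^{r-1}\bigl(y_A(\xi)h_A(\xi)\bigr)^r
\le\prod_{g\in A}m_g^{1-r}\;Z_f^{r-1}\langle\mu^r,f(y)\rangle .
\]
The sum of $\prod_{g\in A}m_g^{1-r}$ over all families is at most $\prod_g(1+m_g^{1-r})$. \qed

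\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}
We may assume $D>0$. Let $Y$ be one of the averages. Then $\E Y=D$, and \eqref{eq:neveu} and \eqref{eq:moment} give
\[
\E Y^r-D^r\le6T^{1-r}Z_f^{r-1}D .
\]
The weighted arithmetic-geometric mean inequality gives $(2-r)t^r+2(r-1)t^{r/2}\ge rt$. Equivalently,
\[
t^r-1-r(t-1)\ge(r-1)(t^{r/2}-1)^2 .
\]
Moreover $|t^{r/2}-1|\ge|\sqrt t-1|$. Take $t=Y/D$ and use $D\le Z_f$ to obtain
\[
\E(\sqrt Y-\sqrt D)^2\le6(k-1)T^{1-r}Z_f^{r-1}D^{2-r}\le\eta^2Z_f/4 .
\]
By Markov's inequality, each average is accurate with probability at least $3/4$. Hoeffding's inequality gives the claim for the median. \qed

\subsection{Proof of Theorem~\ref{thm:mask}}\label{app:calib}

\paragraph{Moments and size.}
Assume that calibrations are available. For our choice of $m_g$, the constant in Proposition~\ref{prop:moment} is at most $2(1+1/S)^S<6$. This proves (i) and (iii). The probability that $\check y_g(\xi)\ne0$ is at most $\E\bar y_g(\xi)/\omega_g(\xi)=m_g/\hat c_g(y_g(\xi))$. Hence $\E\nnz(\check y_g)\le16m_g\mathfrak s(y_g)$. With \eqref{eq:harm}, this proves (ii) and bounds the expected size at every gate by $\bar n=16S^{k-1}H$.

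\paragraph{Cost of a mask.}
Store $y_g(\xi)$ with each surviving index. We show below that $\hat c_g$ can be evaluated in $\Ot(1)$ operations.

A sum gate has at most $2\bar n$ candidates in expectation. Each costs $\Ot(S)$ for merging and for evaluating $y_g$; note that $N\le S$. A product gate has at most $\bar n^2$ candidates in expectation, by independence. Each is tested in $\Ot(1)$ operations, and only the survivors are written out.

At an input gate, the survival probabilities $\pi_\xi$ are fixed. List the indices with $\pi_\xi=1$ in advance, and precompute prefix sums of $-\log(1-\pi_\xi)$ for the others. Each further survivor is then found from an exponential variate by binary search. The total cost is $\Ot(S\bar n^2+S^2\bar n)=\Ot(S^{2k-1}H^2)$.

\paragraph{Calibration.}
At input gates we compute $c_g$ exactly by sorting, at total cost $\Ot(P)$. Let $g$ be another gate, and suppose that all gates below it are calibrated. Run Algorithm~\ref{alg:mask} on the circuit below $g$ with fresh randomness and $m_g=\infty$. This needs no calibration of $g$. By Proposition~\ref{prop:moment}, the resulting masks satisfy (i) and (iii) for $y_g$.

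Draw the masks required by Lemma~\ref{lem:est} with $\eta=1/4$. For each $t>0$, let $\tilde c(t)$ be the resulting estimate of $c_g(t)=\sum_\xi f_t(y_g(\xi))$. Both $\tilde c$ and $c_g$ are nonincreasing in $t$.

Between the smallest and the largest positive entries of $y_g$, the continuous function $c_g$ stays in $[1,|\X|]$. So there is a grid of $O(H)$ points, including both endpoints, between consecutive points of which $c_g$ changes by a factor at most $2$. This grid is used only in the analysis. By a union bound, $\tilde c\in[c_g/2,2c_g]$ on the grid, except with probability $\tau/(2S)$. By monotonicity, $\tilde c\in[c_g/4,4c_g]$ on the whole interval. Thus $\hat c_g=\max\{1/16,\tilde c/4\}$ is a calibration.

Each gate uses $\Ot(1)$ masks, for a total cost of $\Ot(S^{2k}H^2)$. We store the sampled values of $y_g$ in sorted order, with prefix sums of their weights and weighted $k$th powers. By Markov's inequality, these lists have length $\poly(S,H,1/\tau)$ except with probability $\tau/2$, which we count as a failure. Evaluating $\hat c_g$ then takes $\Ot(1)$ operations.

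\paragraph{Optimality.}
Let $c$ be the soft count of the output and fix $i$ with $y_i>0$. Take $f=f_{y_i}$ and let $\mu$ be the indicator of $i$. Then (iii) reads $\E\,\Omega_i^r\le C_0\,c(y_i)^{r-1}$. H\"older's inequality gives
\[
1=\E\,\Omega_i\le(\E\,\Omega_i^r)^{1/r}\Pr(\Omega_i\neq0)^{1/k}.
\]
Hence $\Pr(\Omega_i\ne0)\ge C_0^{1-k}/c(y_i)$, and we sum over $i$. \qed

\section{Proof details for the sampled majorizer}\label{app:mm}

\subsection{Proof of Lemma~\ref{lem:major}}\label{app:major}
Integrating the definition of a split loss gives, for $s$ of either sign,
\[
\ell(x,te^s)-\ell(x,t)=\int_0^s(u-v)(x,te^{s'})\,ds'\le u(x,t)\varphi_p(s)-v(x,t)\varphi_q(s).
\]
Let $\chi$ be $\varphi_p$ or $-\varphi_q$. Since $p\ge1$ and $q\le0$, both $\chi$ and $\chi\circ\log$ are convex, and $\chi(0)=0$.

Fix $i$ with $y_i>0$ and expand $y_i=\sum_\rho z_\rho$ into monomials. Let $e_{\rho a}$ be the exponent of $\theta_a$ in $z_\rho$. Then $\sum_ae_{\rho a}\le d$ and $\sum_\rho(z_\rho/y_i)e_{\rho a}=\lambda_{ia}$. Two applications of Jensen's inequality give
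\[
\chi\Bigl(\log\frac{y_i(\Theta')}{y_i}\Bigr)
\le\sum_\rho\frac{z_\rho}{y_i}\,\chi\Bigl(\sum_a\frac{e_{\rho a}}d\,s_a\Bigr)
\le\frac1d\sum_a\lambda_{ia}\,\chi(s_a).
\]
Multiply by $u(\X_i,y_i)$ or $v(\X_i,y_i)$, respectively, and sum over $i$. \qed

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}
The number $s_a=d\log(\theta_a^+/\theta_a)$ minimizes the convex function $D_a^*\varphi_p(s)-\Num_a\varphi_q(s)$ over $s\ge d\log(\eps/\theta_a)$.

If $s_a>0$, then $\Num_a>D_a^*$, so $D_a^*$ is the right endpoint of $J_a$. If $s_a<0$, it is the left endpoint. In every case,
\[
\Den_a\,\varphi_p(s_a)\le D_a^*\,\varphi_p(s_a).
\]
Since $\varphi_c(s)$ is nondecreasing in $c$, we have, with $w=e^{ks}$,
\[
D_a^*\varphi_p(s)-\Num_a\varphi_q(s)\le D_a^*\varphi_k(s)-\Num_a\varphi_{-k}(s)
=-\frac1k(w-1)\Bigl(\frac{\Num_a}w-D_a^*\Bigr).
\]
The minimum of the left side is therefore at most $-\psi_a(D_a^*)/k$. Lemma~\ref{lem:major} now gives the first claim.

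For $D>0$, the supremum defining $\psi_a(D)$ is attained at $w=\max\{w_a,\sqrt{\Num_a/D}\}$, and $\psi_a'(D)=1-w$. If $w=\sqrt{\Num_a/D}$, then $\psi_a(D)=D(1-w)^2$. Otherwise $w\le1$ and $\Num_a\le Dw^2$, so $\psi_a(D)\ge D(1-w)^2$. In both cases,
\[
\Bigl|\frac{d}{dt}\psi_a(t^2)\Bigr|\le2\sqrt{\psi_a(t^2)} .
\]
Hence $t\mapsto\sqrt{\psi_a(t^2)}$ is $1$-Lipschitz on $(0,\infty)$. It is continuous at $0$, where its value is $\sqrt{\Num_a}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: accuracy and cost.}
The contribution of the zeros of $\X$ to $\Den_a$ is $kd\,\langle\mu,f(y)\rangle$, where
\[
\mu_i=\mathbf 1_{\X_i=0}\,\frac{u(0,y_i)\lambda_{ia}}{kd\,f(y_i)}\in[0,1]
\]
by \eqref{eq:elastic}. Adding the same nonnegative number to $D$ and $D'$ does not increase $|\sqrt D-\sqrt{D'}|$.

Allow failure probability $\tau/(2j^2)$ at iteration $j$, shared between the calibration and the at most $P+1$ estimates. With probability at least $1-\tau$, Lemma~\ref{lem:est} then gives, at all iterations and for all $a$,
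\[
\widehat Z\in[Z/2,2Z],\qquad
\bigl|\sqrt{\widehat{\Den}_a}-\sqrt{\Den_a}\bigr|\le\eta\sqrt{kdZ}=\frac{\delta\sqrt Z}{8\sqrt P}=:\sigma_0 .
\]
An iteration uses $\Ot((dP/\delta^2)^{k-1})$ masks. Each nonzero of $\X$ or of a mask is processed in $\Ot(S)$ operations. Theorem~\ref{thm:mask} gives the stated cost.

\paragraph{Step 2: stopping and progress.}
We have $\sigma_0\le\sigma\le2\sigma_0$. So $\Den_a\in J_a$ and $|\sqrt{D_a^*}-\sqrt{\Den_a}|\le4\sigma_0$. Let $\Delta^*=\sum_a\psi_a(D_a^*)$. Proposition~\ref{prop:step} and the triangle inequality give
\[
\bigl|\sqrt{\Delta^*}-\sqrt\Delta\bigr|\le4\sigma_0\sqrt P=\tfrac12\delta\sqrt Z .
\]
If the algorithm stops, then $\Delta^*\le\delta^2(Z+M)/4$, and \eqref{eq:stat} follows. Otherwise $\Delta^*>\delta^2(Z+M)/16$, and
\begin{equation}\label{eq:progress}
F(\Theta)-F(\Theta^+)\ge\frac{\delta^2(Z+M)}{16kd}.
\end{equation}
Since $F\ge0$, this proves the theorem in setting (i).

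\paragraph{Step 3: $\beta$-divergences.}
Expanding the divergence gives $W=\beta U+\beta(1-\beta)Z\le k(U+Z)$. By \eqref{eq:progress}, an update decreases $F$ by at least $cW$, where $c=\delta^2/(16k^2d)$. The quantity $W$ stays positive, because $W\ge V$ for $\beta\le1$, and $W$ increases along the iterates for $\beta>1$. Moreover,
\[
\Lambda=\int_0^F\frac{dt}{V+\beta(1-\beta)t}.
\]
On $[F-cW,F]$ the denominator is at most $(1+k^2c)W\le2W$. So each update decreases $\Lambda\ge0$ by at least $c/2$, which proves the theorem in setting (ii). \qed

\subsection{Proof of Corollary~\ref{cor:cp}}
Let $a=\bar x\kappa^{-k}$ and $Q=|\X|\bar xa^{\beta-1}$. Recall that $W=\beta U+(1-\beta)\sum_iy_i^\beta$. Since $\kappa^\beta a\le\bar x$, we have $\sum_iy_i^\beta\le Q$.

For $\beta>1$, we have $U\ge Q$, hence $W\ge Q>0$. Also $V\le(|\X|\bar x)^\beta$, so $V/W\le(|\X|\kappa^k)^{\beta-1}$. For $\beta<1$, we have $U\le Q$, hence $W\le Q$. Also $V\ge(|\X|\bar x)^\beta$, so $W/V\le(|\X|\kappa^k)^{1-\beta}$. Both cases give the bound on $\Lambda$, and $\beta=1$ follows by continuity.

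CP factors with entries in $[1,2]$ give $R\le y_i\le2^NR$. The second claim follows by substituting $k=2$ and the CP values of $S$, $P$ and $d$ in Theorem~\ref{thm:main}. \qed

\section{Proofs for the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
Write $\beta=a/m$ in lowest terms, with $m\ge2$. Let $K_0$ be the field of complex rational functions of the factors. Each $y_i$ is a sum of at least two squarefree monomials in disjoint sets of variables, so it is irreducible. The $y_i$ are pairwise nonproportional. By unique factorization and Kummer theory, $L=K_0(y_i^{1/m}:i)$ has Galois group $G=(\mathbb Z/m\mathbb Z)^{|\X|}$ over $K_0$.

The elements $y_i^{a/m}$ transform under distinct characters of $G$, so they are linearly independent over $K_0$. An automorphism fixing $Z_\beta$ must therefore fix each of them. Since $\gcd(a,m)=1$, it is the identity. Thus $K_0(Z_\beta)=L$.

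A program with $s$ root extractions gives a tower $K_0\subset\cdots\subset K_s$ with $L\subset K_s$. Each step is cyclic, because $K_0$ contains all roots of unity. The groups $G_j=\operatorname{Gal}(LK_j/K_j)$ form a descending chain of subgroups from $G$ to the trivial group. Each $G_{j-1}/G_j$ is a quotient of $\operatorname{Gal}(K_j/K_{j-1})$, and so is cyclic. Hence $G$ is generated by $s$ elements, which forces $s\ge|\X|$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)--(iv)}

\paragraph{Encoding a formula.}
Take a CNF formula with $n$ variables and $C$ clauses. After padding, split the variables into $N$ groups of equal size. Index each mode by the assignments of its group, so that $|\X|=2^n$. For each clause, form a rank-one tensor whose factor entries are $1$ if the partial assignment satisfies no literal of the clause, and $0$ otherwise. Adding a constant component $t>0$ gives a CP tensor of rank $C+1$ with entries
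\begin{equation}\label{eq:encode}
y_i=\nu_i+t,
\end{equation}
where $\nu_i$ is the number of clauses violated by assignment $i$. Replacing the zero factor entries by a number $\epsilon\in(0,1]$ changes each $y_i$ by a relative amount at most $C\epsilon/t$. So the factors may be made positive with polynomially many bits.

\paragraph{Extracting the count.}
Fix $\vartheta>0$ and an integer $j>\beta$ with $\beta/(j-\beta)\le\vartheta$. The $j$th forward difference of $t^\beta$ with step $h$ equals $h^j$ times its $j$th derivative at an intermediate point. At $t=h$, the difference is $c_0h^\beta$, where $c_0\neq0$ because $\beta$ is not an integer. At any $t\ge1$, its absolute value is at most $c_1h^j$. Both constants depend only on $\beta$ and $j$.

Writing $Z_\beta(t)=\sum_i(\nu_i+t)^\beta$, we obtain
\[
\Bigl|\sum_{l=0}^j(-1)^{j-l}\binom jl Z_\beta((l+1)h)-c_0h^\beta\,\#\{i:\nu_i=0\}\Bigr|\le c_12^nh^j .
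\]
Choose a dyadic $h\le1$ of order $2^{-n/(j-\beta)}$ for which the right side is at most $|c_0|h^\beta/8$. Relative errors $\eta$ in the $j+1$ values change the sum by at most $2^{n+j}(C+j+1)^\beta\eta$. This is also at most $|c_0|h^\beta/8$ for some
\[
\eta\ge2^{-(1+\vartheta)n}/\poly(C).
\]
Rounding then recovers the number of satisfying assignments.

Taking $N=n$ proves (ii). For formulas of bounded width, $C=\poly(n)$. For fixed $N\ge2$, the factors can be written down in time $2^{n/2}\poly(n)$, which gives the first claim of (iii). Taking $N=n$ and $(1+\vartheta)(1-c)<1$ gives the second.

\paragraph{Stationary points.}
Let $y=\theta Y$, where $Y$ is the tensor in \eqref{eq:encode}. Let $\X$ have a single nonzero entry, equal to $1$, at an index $i_0$. Then
\[
\frac{\Den}{\Num}=\frac{\theta}{\theta^*},\qquad
\theta^*=\frac{Y_{i_0}^{\beta-1}}{\sum_iY_i^\beta}.
\]
Choose $\eps\le\theta^*$ of polynomial bit length, using $t\le Y_i\le C+t$. The starting point $\theta=\eps$ has $W>0$. For every $\theta\ge\eps$, we have $(\eps/\theta)^k\le\sqrt{\theta^*/\theta}$, so $\Delta=(\sqrt{\Num}-\sqrt{\Den})^2$.

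Now \eqref{eq:stat} reads $(\sqrt{\Num}-\sqrt{\Den})^2\le\delta^2(\Num+\Den/\beta)$. For small $\delta$, this forces $\theta/\theta^*=1+O(\delta)$. Such a point determines $\sum_iY_i^\beta$ with relative error $O(\delta)$, which proves (iv). \qed

\subsection{Proof of Proposition~\ref{prop:limits}}
For (a) and (b), use \eqref{eq:encode} with $N=n$ and $t=2^{-\poly(n,C)}$ sufficiently small.

For (a), take $\X\equiv1$. If the formula is unsatisfiable, all $y_i$ lie in $[1,C+1]$, and the objective is $O(2^nC)$. If it is satisfiable, the objective is at least $d_\beta(1\mid t)$, which is of order $t^{\beta-1}$.

For (b), the denominators of the constant component in one mode sum to $\sum_it(\nu_i+t)^{\beta-1}$. This is at most $2^nt$ if the formula is unsatisfiable, and at least $t^\beta$ otherwise.

For (c), take a graph with $n$ vertices and at least one edge. Let $y_i$ be $n+3$ times the size of the cut defined by $i\in\{0,1\}^n$. This is a nonnegative CP tensor with two components per edge. If the maximum cut has size $m$, then
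\[
\tfrac12e^{(n+3)m}\le Z_f\le2^ne^{(n+3)m}.
\]
The ranges for consecutive values of $m$ are separated by a factor greater than $4$. So an approximation within a factor $2$ determines the maximum cut. \qed

\end{document}
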